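# The Price of Nested Principal Components in an Asymmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In principal component analysis (PCA), one ordered basis spans the best subspace of every dimension. This fails for the asymmetric norms that define quantiles and expectiles. We ask how well the first $ck$ vectors of one basis can match the best $k$-dimensional fit, for all large $k$ at once and for the worst data matrix. For $c\ge4$ nothing is lost, by a standard doubling argument. For $1<c<4$ we show that the answer changes abruptly when the exponent $\alpha$ of the norm reaches 2. If $1\le\alpha<2$, which covers quantiles at every level, there are data on which every basis loses a power of the matrix size. If $2\le\alpha<\infty$, which covers expectiles, some basis loses only a factor $O(\sqrt{\log(e\kappa)})$. Here $\kappa\ge1$ is the ratio of the two weights in the norm, and the constant depends on $\alpha$ and $c$. For these exponents and large $\kappa$, a power of $\log\kappa$ must be lost for every $c<4$, and the power $1/2$ is sharp for $1<c<(1+\sqrt5)/2$. Without extra components, the factor for expectiles has order $\sqrt\kappa$.

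**Keywords:** principal components; asymmetric norm; nested subspaces; low-rank approximation; quantile; expectile.

**JEL Classification:** C38, C61, C65.

## 1 Introduction

A collection of curves recorded on a common grid is usually summarized by its leading principal components. Much of the appeal of PCA is that the number of components can be chosen afterwards. By the theorem of Eckart and Young (1936), the best subspaces of dimensions $1,2,\dots$ are nested. A user who adds a component therefore keeps those already interpreted, and still has the best fit.

In risk management and climatology the objects of interest are often tail curves. These are fitted by weighting positive and negative residuals differently. For a level $\tau\in(0,1)$ and an exponent $\alpha\ge1$, a residual $x$ is charged
$$\tau x_+^\alpha+(1-\tau)x_-^\alpha .$$
The exponent 1 gives quantiles, and the exponent 2 gives the expectiles of Newey and Powell (1987). Low-rank fits under these losses underlie expectile matrix factorization (Zhu et al., 2017) and quantile factor models (Chen et al., 2021).

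Tran, Osipenko and Härdle (2014) identified the main obstacle to a PCA for these losses: the optimal subspaces are not nested, so they do not define components. They proposed two ways of forcing nestedness, TopDown and BottomUp, and a further definition based on a tail variance. This leaves open how much accuracy *any* ordered basis must give up, and how many extra components would compensate.

The same obstacle appears in weighted least squares (Srebro and Jaakkola, 2003) and in robust subspace recovery (Lerman and Maunu, 2018). Szwagier and Pennec (2025) respond by optimizing over nested sequences directly. The approximation guarantees of Song et al. (2017) and Ban et al. (2019) for entrywise norms concern one rank at a time. Song et al. also show that restricting an $L_1$ fit to the row span of the data can cost a factor close to 2.

Doubling the dimension is a standard way to make subspaces nested, see Cohen and DeVore (2015). For nested $k$-median solutions, Chrobak et al. (2008) proved that the resulting factor 4 in size is necessary if the optimal cost is to be matched exactly. We use the bidding inequality behind their result. In their metric setting, however, no extra facilities are needed once a constant loss in cost is accepted.

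We determine, for each asymmetric norm, the threshold on extra components above which a constant loss is possible. Let $P_{\tau,\alpha}(c)$ be the worst-case factor by which the error norm of the first $ck$ components must exceed that of the best $k$-dimensional fit, when one basis serves all large $k$. For $c>1$ we prove that
$$P_{\tau,\alpha}(c)<\infty\quad\Longleftrightarrow\quad \alpha\ge2\ \text{ or }\ c\ge4 .$$
For the two exponents used in practice our bounds are as follows. Here $\kappa=\max(\tau,1-\tau)/\min(\tau,1-\tau)$, $\varphi=(1+\sqrt5)/2$, and $\theta>0$ depends on $c$.

| | $c=1$ | $1<c<\varphi$ | $\varphi\le c<4$ | $c\ge4$ |
|---|---|---|---|---|
| Quantiles, any $\tau$ | $\infty$ | $\infty$ | $\infty$ | $1$ |
| Expectiles, $\kappa\to\infty$ | order $\sqrt\kappa$ | $(\log\kappa)^{1/2+o(1)}$ | from $(\log\kappa)^\theta$ to $O(\sqrt{\log\kappa})$ | $1$ |

The lower bounds hold for every ordered basis, and so for every definition of principal components.

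Section 2 fixes notation and treats $c=1$ for expectiles and $c\ge4$ in general. Section 3 constructs components for $\alpha\ge2$ and proves the logarithmic lower bounds. Section 4 proves the polynomial lower bound for $\alpha<2$. Section 5 concludes.

## 2 Asymmetric norms and nested subspaces

### 2.1 Definitions

Replacing the data by their negatives exchanges $\tau$ and $1-\tau$, so we take $\tau\ge1/2$. For $1\le\alpha<\infty$ and a matrix $E$, put
$$\|E\|_{\tau,\alpha}^\alpha=\sum_{i,j}\big\{\kappa\,(E_{ij})_+^\alpha+(E_{ij})_-^\alpha\big\}.$$
This is the usual loss divided by $1-\tau$, which changes no ratio of errors. It satisfies the triangle inequality. With $\|\cdot\|_\alpha$ the entrywise $L_\alpha$-norm,
$$\|E\|_\alpha\le\|E\|_{\tau,\alpha}\le\kappa^{1/\alpha}\|E\|_\alpha. \tag{1}$$
We write $|x|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|_{\rm op}$ is the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\operatorname{row}$ denotes the row space.

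Let $Y\in\mathbb R^{n\times p}$ be the data. A *fit from* a subspace $V\subset\mathbb R^p$ is an $n\times p$ matrix whose rows lie in one translate of $V$. Thus a constant term is allowed. Define
$$\operatorname{err}(V)=\min\{\|Y-B\|_{\tau,\alpha}:B\text{ is a fit from }V\},\qquad \operatorname{opt}_k=\min_{\dim V\le k}\operatorname{err}(V).$$
Given an ordered basis of $\mathbb R^p$, let $V_k$ be the span of its first $k$ vectors, with $V_k=\mathbb R^p$ for $k\ge p$. Every increasing chain of subspaces is part of such a sequence.

**Definition 2.1.** For $c\ge1$, the *price* $P_{\tau,\alpha}(c)$ is the infimum of all $C\ge1$ with the following property. There is a $k_0$ such that every data matrix, of any size, has an ordered basis with
$$\operatorname{err}(V_{\lfloor ck\rfloor})\le C\operatorname{opt}_k\quad\text{for all }k\ge k_0 .$$
The price is infinite if there is no such $C$.

### 2.2 Properties

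**Proposition 2.1** (Doubling). $P_{\tau,\alpha}(c)=1$ for $c\ge4$.

*Proof.* Take the partial sums of optimal subspaces of dimensions $1,2,4,\dots$. The sum up to dimension $2^{\lceil\log_2k\rceil}$ has dimension less than $4k$ and error at most $\operatorname{opt}_k$. ∎

Without extra components, no basis for expectiles improves on classical PCA by more than a factor 2 in the worst case.

**Proposition 2.2.** $\frac12\sqrt{\kappa+1}\le P_{\tau,2}(1)\le\sqrt\kappa$.

*Proof.* By (1), the classical principal components give the upper bound.

For the lower bound, fix any $k$ and let $M\to\infty$. The data in $\mathbb R^{k+2}$ consist of $M$ copies of the origin, the points
$$y_1=(M,-1,0,0,\dots,0),\qquad y_2=(M,0,-1,0,\dots,0),$$
and points $y_3,\dots,y_{k+1}$ equal to $M$ times the last $k-1$ coordinate vectors. Dropping coordinates 2 and 3 shows that $\operatorname{opt}_k\le\sqrt2$. Since $\operatorname{opt}_{k+1}=0$, the space $V_{k+1}$ must be the span of the data, which is $\{z:z_1+M(z_2+z_3)=0\}$.

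Consider a fit from $V_k$ with bounded error. Some copy of the origin has fitted value $\hat y_0=o(1)$. The vectors $r_i=y_i-(\hat y_i-\hat y_0)$ are bounded, lie in $V_{k+1}$, and differ from the residuals by $o(1)$. Hence $r_{i3}=-r_{i2}+o(1)$.

The $k+1$ vectors $y_i-r_i$ lie in $V_k$, so $\sum_i x_i(y_i-r_i)=0$ for some unit vector $x$. The coordinates other than 2 and 3 force $x_1+x_2\to0$ and $x_i\to0$ for $i\ge3$. Coordinate 2 then gives $r_{12}-r_{22}\to-1$. So the squared error is at least
$$(\kappa+1)(r_{12}^2+r_{22}^2)-o(1)\ge(\kappa+1)/2-o(1).\qquad∎$$

The lower bounds for $c<4$ use a finite form of the folklore bound for online bidding. The proof follows Chrobak et al. (2008).

**Lemma 2.1.** For $1\le c<4$ there are a rational $\lambda>1$ and an integer $N\ge2$ with the following property. Let $m:\{1,\dots,N\}\to\{1,\dots,N\}$ satisfy $m(j)\ge j$. Put $j_1=1$ and $j_{t+1}=m(j_t)+1$. Then for some $t$ we have $j_t<N$ and
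$$\sum_{s\le t}\lambda^{m(j_s)}>c\,\lambda^{j_t}. \tag{2}$$
The two sides differ by at least a positive constant depending only on $c$.

*Proof.* Choose $\lambda$ with $b=c\lambda<4$. Let $S_t$ be the left side of (2), with $S_0=0$, and put $x_t=S_{t-1}/S_t<1$. Suppose that (2) fails for $t=1,\dots,T$. For $2\le t\le T$ we get $S_t\le b(S_{t-1}-S_{t-2})$, hence
$$x_t\ge\frac1{b(1-x_{t-1})}\ge\max\Big\{\frac1b,\frac4b\,x_{t-1}\Big\}.$$
So $T\le T_0$ for a constant $T_0$ depending on $b$. Also $\lambda^{j_{t+1}}\le\lambda S_t\le b\lambda^{j_t}$, which gives $\lambda^{j_{T+1}}\le\lambda b^{T_0}$. Any $N$ with $\lambda^N>\lambda b^{T_0}$ will do. The last assertion holds because there are finitely many maps $m$. ∎

## 3 Principal components for expectiles

Throughout this section $2\le\alpha<\infty$.

### 3.1 A construction with few extra components

**Theorem 3.1.** Let $2\le\alpha<\infty$ and $0<\varepsilon\le1$. Every data matrix has an ordered basis such that
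$$\operatorname{err}(V_{\lfloor(1+\varepsilon)k\rfloor})\le C_\alpha\,\varepsilon^{-5/2}\sqrt{\log(e\kappa)}\;\operatorname{opt}_k\qquad\text{for all }k\ge200\,\varepsilon^{-2},$$
where $C_\alpha$ depends only on $\alpha$.

The construction works downwards from high rank, as TopDown does. It nests the fits in a factorization norm, in which nesting costs nothing. The discrepancy from the original fit is then compressed to small rank at random. One more component shifts the compression error to the side with the smaller weight.

We need two lemmas. For a matrix $U$ with rows $u_i$, let $[U]=(\sum_i|u_i|^\alpha)^{1/\alpha}$, and put
$$\gamma(E)=\min\{[U][W]:E=UW^\top\}.$$
The minimum is attained, since one may take $U$ and $W$ with at most $n$ columns.

**Lemma 3.1.**

(a) $\gamma(E\pm E')\le\gamma(E)+\gamma(E')$.

(b) $\gamma(E)\le\sqrt{\operatorname{rank}E}\,\|E\|_\alpha$.

(c) For any matrices $A,M$ of the same size, there is a $B$ with $\operatorname{rank}B\le\operatorname{rank}A$, $\operatorname{row}B\subset\operatorname{row}M$ and $\gamma(M-B)\le\gamma(M-A)$.

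*Proof.* (a) Scale each optimal factorization so that $[U]=[W]$, and concatenate the factors. The triangle inequality in $L_{\alpha/2}$ gives $[(U,U')]^2\le[U]^2+[U']^2$, and likewise for $W$.

(b) Let $r=\operatorname{rank}E$. By Lewis (1978), $\operatorname{row}E$ has a basis, written as the columns of $W\in\mathbb R^{p\times r}$, such that the rows of $W$ satisfy $\sum_j|w_j|^{\alpha-2}w_jw_j^\top=I_r$. Taking traces gives $[W]=r^{1/\alpha}$. By Hölder's inequality,
$$|u|^2=\sum_j|w_j|^{\alpha-2}(u^\top w_j)^2\le r^{1-2/\alpha}\|Wu\|_\alpha^2 .$$
So $E=UW^\top$ with $[U]\le r^{1/2-1/\alpha}\|E\|_\alpha$.

(c) Let $M-A=UW^\top$ be optimal. Put $X=\{x:x^\top A=0\}$, let $\Pi$ be the orthogonal projection onto $U^\top X$, and set $B=M-U\Pi W^\top$. For $x\in X$,
$$x^\top M=x^\top UW^\top=x^\top U\Pi W^\top .$$
Thus $x^\top B=0$, which bounds the rank. Each row of $U\Pi$ equals $x^\top U$ for some $x\in X$, so each row of $U\Pi W^\top$ lies in $\operatorname{row}M$. Finally, $[U\Pi]\le[U]$. ∎

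Reducing rank by randomly projecting a factorization is a known device, see Lee and Shraibman (2009). The next lemma adds the shift that handles the asymmetry.

**Lemma 3.2.** For every matrix $E$ and integer $s\ge1$, there is an $F$ of rank at most $s+1$ with
$$\|E-F\|_{\tau,\alpha}\le C_\alpha\sqrt{\log(e\kappa)/s}\;\gamma(E).$$

*Proof.* Let $E=UW^\top$ be optimal and $\ell=\log(e\kappa)$. Let $S$ be the rank-one matrix with entries $|u_i||w_j|$. If $s<\ell$, take $F=S$. Then $0\le F-E\le2S$ entrywise, and the error is at most $2\gamma(E)$.

Now let $s\ge\ell$. Let $\Xi$ be a standard Gaussian matrix with $s$ columns, and put $F_0=U\Xi\Xi^\top W^\top/s$. Then
$$(E-F_0)_{ij}=S_{ij}Z_{ij}/\sqrt s,$$
where $\sqrt s\,Z_{ij}$ is a sum of $s$ independent centered products of two standard normal variables. Bernstein's inequality gives
$$\mathsf P(|Z_{ij}|>u)\le2\exp\{-b\min(u^2,u\sqrt s)\}$$
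for an absolute constant $b\in(0,1]$. With $t=\sqrt\ell/b$, we get $\mathsf P(|Z_{ij}|>t+v)\le2e^{-\ell-bv}$ for $v\ge0$. Therefore
$$\kappa\,\mathsf E(Z_{ij}-t)_+^\alpha+\mathsf E(Z_{ij}-t)_-^\alpha\le(C_\alpha\sqrt\ell)^\alpha .$$
Since $\|S\|_\alpha=\gamma(E)$, some realization of $F=F_0+tS/\sqrt s$ satisfies the claim. ∎

Let $\eta=\varepsilon/10$. Let $a_k$ be the least value of $\|Y-A\|_{\tau,\alpha}$ over matrices of rank at most $k$, so that $a_{k+1}\le\operatorname{opt}_k$.

**Algorithm 1.**

1. Put $k_1=\lceil2\eta^{-2}\rceil$. While $a_{k_t}>0$, let $k_{t+1}$ be the least integer $k\ge(1+\eta)k_t$ with $a_k\le\eta a_{k_t}/8$. For each $t$, let $A_t$ attain $a_{k_t}$.
2. Call $t$ a *break* if it is the last index or $k_{t+1}>k_t/\eta$. At a break put $B_t=A_t$. For the other $t$, in decreasing order, obtain $B_t$ from Lemma 3.1(c) with $A=A_t$ and $M=B_{t+1}$.
3. Obtain $F_t$ from Lemma 3.2 with $E=A_t-B_t$ and $s=\lfloor\eta^2k_t\rfloor-1$.
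4. Return an ordered basis adapted to the chain $\mathcal V_t=\sum_{u\le t}(\operatorname{row}B_u+\operatorname{row}F_u)$.

*Proof of Theorem 3.1.* We first show by backward induction that
$$\gamma(A_t-B_t)\le8\sqrt{k_t/\eta}\;a_{k_t}.$$
This is clear at a break. Otherwise $k_{t+1}\le k_t/\eta$, and Lemma 3.1 gives
$$
\begin{aligned}
\gamma(A_t-B_t)&\le2\gamma(A_t-B_{t+1})\le2\gamma(A_t-A_{t+1})+2\gamma(A_{t+1}-B_{t+1})\\
&\le4\sqrt{2k_t/\eta}\;a_{k_t}+2\sqrt{k_t}\;a_{k_t}.
\end{aligned}
$$
This closes the induction. In step 3 we have $s\ge\eta^2k_t/3$. Since $B_t+F_t$ is a fit from $\mathcal V_t$,
$$\operatorname{err}(\mathcal V_t)\le a_{k_t}+\|A_t-B_t-F_t\|_{\tau,\alpha}\le C'_\alpha\,\eta^{-3/2}\sqrt{\log(e\kappa)}\;a_{k_t}. \tag{3}$$

Next we bound the dimension. The row spaces of the $B_u$ are nested between breaks, and $k_u$ grows by a factor $1/\eta$ after each break. So $B_1,\dots,B_t$ contribute at most $k_t/(1-\eta)$ dimensions. The $F_u$ contribute at most $\eta^2\sum_{u\le t}k_u\le\eta(1+\eta)k_t$. Hence $\dim\mathcal V_t\le(1+4\eta)k_t$.

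Finally let $k\ge200\varepsilon^{-2}$, so that $k\ge k_1$. Let $u$ be the largest index with $k_u\le k+1$. If $a_{k_u}\le8a_{k+1}/\eta$, put $t=u$. Otherwise step 1 forces $k+1<(1+\eta)k_u$ and $k_{u+1}=\lceil(1+\eta)k_u\rceil$, and we put $t=u+1$. In both cases
$$a_{k_t}\le8\operatorname{opt}_k/\eta,\qquad k_t\le(1+\eta)(k+1)+1\le(1+2\eta)k .$$
Thus $\dim\mathcal V_t\le(1+\varepsilon)k$, and (3) gives the theorem. ∎

The proof does not need the $A_t$ to be global minimizers. If $a_k$ is the least error among a supplied list of matrices of rank at most $k$, with $0$ and $Y$ on the list, the same bound holds with $a_{k+1}$ in place of $\operatorname{opt}_k$.

### 3.2 Lower bounds at extreme levels

**Theorem 3.2.** Let $2\le\alpha<\infty$ and $1\le c<4$. There are $\theta,b,\kappa_0>0$, depending only on $\alpha$ and $c$, such that the following hold for $\kappa\ge\kappa_0$.

(a) $P_{\tau,\alpha}(c)\ge(\log\kappa)^\theta$.

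(b) If $c<(1+\sqrt5)/2$, then $P_{\tau,\alpha}(c)\ge b\sqrt{\log\kappa/\log\log\kappa}$.

For large $\kappa$, a good fit is nearly an upper envelope of the data. We take the data to be the entrywise minimum of several unrelated low-rank matrices. We then show that a good envelope of low rank must contain nearly all the components of one of them.

Fix $N\ge2$, a rational $\lambda>1$, and shifts $t_1\ge\dots\ge t_N=0$. Let $k_1,\dots,k_N$ be integers proportional to $\lambda,\dots,\lambda^N$, with sum $d$. We let $d\to\infty$ with all other parameters fixed.

Split the coordinates of $\mathbb R^d$ into blocks of sizes $k_l$. Let $J_l$ be the diagonal matrix equal to $k_l^{-1/2}$ on block $l$ and zero elsewhere. The $J_l$ are orthonormal in the Frobenius inner product. For independent $x,y\sim\mathrm N(0,I_d)$, put
$$A_l=x^\top J_ly,\qquad\psi(x,y)=\min_l(A_l+t_l).$$

Partition $\mathbb R^d$ into $n$ cells of equal Gaussian measure. We identify $n\times n$ matrices with step functions of $(x,y)$, and replace the sum in $\|\cdot\|_{\tau,\alpha}$ by an average. Let $Y$ be the matrix of averages of $\psi$ over pairs of cells. Choose the partition so fine that $\|\psi-Y\|_{L_2}\le1/\kappa$.

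The cell averages of $A_j+t_j$ dominate $Y$, and they form a constant plus a matrix of rank at most $k_j$. Since $|\psi|\le\max_l|A_l|$, Jensen's inequality gives
$$\operatorname{opt}_{k_j}\le\|A_j+t_j-\psi\|_{L_\alpha}\le t_j+K, \tag{4}$$
where $K$ depends only on $\alpha$ and $N$.

Put $L=\sqrt{(\log\kappa)/\alpha}$. For an $n\times n$ matrix $B$, define
$$R(B)=\mathsf E\{B(x,y)\,xy^\top\},\qquad w_l(B)=\langle J_l,R(B)\rangle=\mathsf E(BA_l).$$

**Lemma 3.3.** Fix $H,K'>0$ and let $d$ be large. Suppose that $\operatorname{rank}B\le5d$ and $\|Y-B\|_{\tau,\alpha}\le H$. Then every $d\times d$ matrix $Q$ with $\|Q\|_F\le L$ and $\|Q\|_{\rm op}\le K'd^{-1/2}$ satisfies
$$\min_l\{\langle Q,J_l\rangle+t_l\}\le\langle Q,R(B)\rangle+2(H+N). \tag{5}$$

*Proof.* Let $\Psi$ be the density, relative to the independent pair, of the Gaussian pair with the same marginals and $\mathsf Exy^\top=Q$. Let $\sigma_i$ be the singular values of $Q$. In its singular bases, Mehler's formula reads
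$$\Psi=\sum_{a\in\mathbb N_0^d}\sigma^ah_a(x)h_a(y),$$
where the $h_a$ are the orthonormal Hermite polynomials. In particular,
$$\|\Psi\|_{L_2}^2=\prod_i(1-\sigma_i^2)^{-1}\le e^{2L^2}=\kappa^{2/\alpha}.$$

The terms of degree at most one sum to $1+x^\top Qy$. The remaining terms form an integral operator of norm $\|Q\|_{\rm op}^2$. The kernel $B$ has trace norm at most $\sqrt{5d}\,\|B\|_{L_2}\le\sqrt{5d}\,(\sqrt N+H)$. Also $\mathsf EB\le\mathsf E\psi+H\le H$. Hence for large $d$,
$$\mathsf E(\Psi B)\le H+\langle Q,R(B)\rangle+1 .$$

Since $\|(Y-B)_+\|_{L_2}\le\kappa^{-1/\alpha}H$, the Cauchy–Schwarz inequality gives $\mathsf E\{\Psi(\psi-B)\}\le H+1$.

Under $\Psi$, the variable $A_l$ has mean $\langle Q,J_l\rangle$ and variance $1+\operatorname{tr}(J_lQJ_lQ)\le2$. So $\mathsf E(\Psi\psi)$ is at least the left side of (5) minus $\sqrt{2N}$. Combine the three bounds and use $2+\sqrt{2N}\le2N$. ∎

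**Lemma 3.4.** Fix $\delta\in(0,1)$ and $H>0$ with $4N^{3/2}(H+N)<\sqrt\delta\,L$, and let $d$ be large. Let $\dim V\le4d$ and $\mathcal I\subset\{1,\dots,N\}$. Suppose that for each $l\in\mathcal I$ some fit $B$ from $V$ has error at most $H$ and $w_l(B)\ge1/(2N)$. Then
$$\dim V\ge\sum_{l\in\mathcal I}k_l-N\delta d .$$

*Proof.* For such a fit, put $S=R(B)-\sum_{i=1}^Nw_i(B)J_i$ and $s=\lceil\delta d\rceil$. Let $u_i,v_i$ be the leading singular vectors of $S$. Let $Q$ be the projection of $-Ls^{-1/2}\sum_{i\le s}u_iv_i^\top$ onto the orthogonal complement of $J_1,\dots,J_N$.

Then $\|Q\|_F\le L$ and $\|Q\|_{\rm op}=O(d^{-1/2})$. Moreover $\langle Q,R(B)\rangle\le-L\sqrt s\,\sigma_s(S)$, where $\sigma_s$ is the $s$th singular value. The left side of (5) is zero, so
$$\sigma_s(S)\le\frac{2(H+N)}{L\sqrt{\delta d}}<\frac1{2N^{3/2}\sqrt d}.$$

For each $l\in\mathcal I$, take the rows of the corresponding $R(B)$ that belong to block $l$, and stack them. The terms $w_l(B)J_l$ give a matrix with $\sum_{\mathcal I}k_l$ singular values, all at least $1/(2N\sqrt d)$. The terms $S$ give a matrix of rank at most $N\delta d$ plus one of operator norm less than $1/(2N\sqrt d)$. So the stack has rank at least $\sum_{\mathcal I}k_l-N\delta d$.

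Since $\mathsf Ex=0$, the constant term of a fit does not contribute to $R(B)$. All rows of the stack therefore lie in the image of $V$ under the linear map $f\mapsto\mathsf E\{f(y)y\}$. ∎

*Proof of Theorem 3.2.* (a) Take $\lambda$ and $N$ from Lemma 2.1. Choose $\delta$, depending only on $c$, so that (2) implies
$$\sum_{s\le t}k_{m(j_s)}>ck_{j_t}+N\delta d .$$
Let $C=(\log\kappa)^{1/(4N)}$. Starting from $t_N=0$, define
$$H_j=C(t_j+K),\qquad t_{j-1}=4(H_j+N),\qquad j=N,\dots,1 .$$
Then $t_0=O(C^N)=o(L)$ as $\kappa\to\infty$. For large $\kappa$, Lemma 3.4 therefore applies with $H=H_1$, and $\sqrt N\,t_0\le L$.

Suppose that a basis has $\operatorname{err}(V_{\lfloor ck_j\rfloor})\le C\operatorname{opt}_{k_j}$ for all $j$. By (4) there are fits $B^{(j)}$ from these spaces with error at most $H_j$. Apply (5) with $Q=t_{j-1}\sum_{l\ge j}J_l$. The left side is at least $t_{j-1}$, so
$$\sum_{l\ge j}w_l(B^{(j)})\ge1/2 .$$
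Choose $m(j)\ge j$ with $w_{m(j)}(B^{(j)})\ge1/(2N)$, and take $t$ from Lemma 2.1. The indices $m(j_1),\dots,m(j_t)$ are distinct, and their fits all come from $V_{\lfloor ck_{j_t}\rfloor}$. Lemma 3.4 shows that this space has dimension greater than $ck_{j_t}$, a contradiction. As $k_1$ can be arbitrarily large, $P_{\tau,\alpha}(c)\ge C$.

(b) Take $N=2$ and a rational $\lambda$ with $c<\lambda$ and $c\lambda<1+\lambda$. Choose $\delta$ so that
$$ck_1<k_2-2\delta d,\qquad ck_2<k_1+k_2-2\delta d. \tag{6}$$
Put $t_1=\sqrt{8\alpha\log L}$. As $d\to\infty$, the variable $A_2-A_1$ tends to $\mathrm N(0,2)$ in law, with bounded moments of all orders. Hence for large $d$,
$$\operatorname{opt}_{k_2}\le\|A_2-\psi\|_{L_\alpha}=\|(A_2-A_1-t_1)_+\|_{L_\alpha}=O(L^{-2}).$$

Let $C=b'L/t_1$ for a small constant $b'$, and suppose that fits $B^{(1)},B^{(2)}$ exist as in (a). For large $\kappa$ both have error at most $2b'L$, so Lemma 3.4 applies. Also $\|B^{(2)}-A_2\|_{L_2}=O(1/L)$, which gives $w_2(B^{(2)})\ge1/4$.

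Taking $Q=L(J_1+J_2)/2$ in (5) gives $w_1(B^{(1)})+w_2(B^{(1)})\ge1/2$. If $w_2(B^{(1)})\ge1/4$, then Lemma 3.4 contradicts the first inequality in (6). If $w_1(B^{(1)})\ge1/4$, it contradicts the second. ∎

## 4 Principal components for quantiles

Below the exponent 2, no analogue of Theorem 3.1 holds, even for $\tau=1/2$.

**Theorem 4.1.** Let $1\le\alpha<2$, $\tau\in(0,1)$ and $1\le c<4$. There is a $\theta>0$, depending only on $\alpha$ and $c$, such that for infinitely many $n$ some matrix $Y\in\mathbb R^{n\times p}$ has the following property. For every ordered basis there is a $k\ge\theta n$ with
$$\operatorname{err}(V_{\lfloor ck\rfloor})>(np)^\theta\operatorname{opt}_k>0 .$$
In particular $P_{\tau,\alpha}(c)=\infty$.

The matrix has $N$ blocks of columns, with decreasing weights and nested column spaces. A good fit keeps the first $j$ blocks and sets the others to zero. The row spaces of these fits are linearly independent, so components used for one are wasted for the next.

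We must show that all other good fits behave in the same way. Since $\alpha<2$, a good fit is nearly sparse on the later blocks. There are so few sparse matrices that random blocks are in general position with respect to all of them. Song et al. (2017) use a related union bound, with one Gaussian block, for subset selection.

### 4.1 The data matrix

Take $\lambda=u/v$, with $u,v$ positive integers, and $N$ from Lemma 2.1. Let $\Delta$ be a power of 2 tending to infinity. Implied constants may depend on $\alpha,\tau,c$. Put
$$\beta=\frac1\alpha-\frac12,\qquad\rho=\Delta^{N+2},\qquad a_1=1+\Big\lceil\frac{(N+1)^2}\beta\Big\rceil,\qquad a_{l+1}=2a_l-1,$$
$$q_l=\Delta^{a_l},\qquad h_l=\Delta q_l,\qquad n=u^Nh_N,\qquad k_l=\lambda^{l-N}n .$$
Then $h_{l+1}=q_l^2$, and $h_l$ divides $k_l$. Split the coordinates of $\mathbb R^{k_l}$ into $h_l$ *groups* of equal size.

For $l<N$, identify the groups of $\mathbb R^{k_{l+1}}$ with the points of the plane $\mathbb F_{q_l}^2$. Identify the groups of $\mathbb R^{k_l}$ with the lines of that plane in $\Delta$ fixed directions. Let $T_l\in\mathbb R^{k_{l+1}\times k_l}$ be independent matrices with independent entries. An entry is $\mathrm N(0,q_l/k_{l+1})$ if the point of its row lies on the line of its column, and zero otherwise. The variances sum to 1 in each column and to at most 1 in each row. Define
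$$G_N=I_n,\qquad G_l=G_{l+1}T_l .$$
The column spaces of the $G_l$ increase with $l$, and each row of $G_l$ is supported on at most $\Delta^{N-l}$ groups.

For $z\in\mathbb R^{k_l}$ with groups $z_g$, and for $B\in\mathbb R^{n\times k_l}$ with rows $b_i$, put
$$\nu(z)=\Big(\sum_g|z_g|^\alpha\Big)^{1/\alpha}\ge|z|,\qquad\nu(B)=\Big(\frac1n\sum_i\nu(b_i)^\alpha\Big)^{1/\alpha}.$$
The next lemma lets us pass between $\nu$ and the entrywise norm.

**Lemma 4.1.** Fix an integer $r\ge2$. For every $d$ there is a linear map $\iota:\mathbb R^d\to\mathbb R^{d'}$, with $d'=O(d^r)$ and $\|\iota z\|_\alpha\le|z|$, that has the following property. For any $f_1,\dots,f_M\in\mathbb R^{d'}$, there is a linear left inverse $\pi$ of $\iota$ with
$$|\pi f_a|\le2\sqrt{2r}\,(100M)^{1/(2r)}\|f_a\|_\alpha\quad\text{for all }a .$$

*Proof.* There is a uniform probability space of size $O(d^r)$ carrying $2r$-wise independent random signs $\xi=(\xi_1,\dots,\xi_d)$ (Alon et al., 1986). Identify $\mathbb R^{d'}$ isometrically with $L_\alpha$ of this space, and put $\iota z=z^\top\xi$. For unit vectors $z$ we have $\mathsf E(z^\top\xi)^4\le3$ and $\|z^\top\xi\|_{L_{2r}}\le\sqrt{2r}$.

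Let $\Omega$ be the event that $|f_a|\le100M\,\mathsf E|f_a|$ for all $a$. Its complement has probability at most $1/100$. By the Cauchy–Schwarz inequality, $\Sigma=\mathsf E(\xi\xi^\top1_\Omega)\succeq I/2$. Put $\pi f=\Sigma^{-1}\mathsf E(f\xi1_\Omega)$. This is a left inverse of $\iota$. For unit $z$, Hölder's inequality gives
$$|\mathsf E(f_a1_\Omega\,z^\top\xi)|\le\sqrt{2r}\,(100M)^{1/(2r)}\,\mathsf E|f_a| .\qquad∎$$

Take $r=2(a_N+1)$, so that $n^{1/(2r)}=O(\Delta^{1/4})$. Apply $\iota$ to each group of each row, and define
$$Y=\big[\,\rho^{-1}\iota G_1\ \big|\ \rho^{-2}\iota G_2\ \big|\ \cdots\ \big|\ \rho^{-N}\iota G_N\,\big].$$
This matrix has rank $n$ and $p=O(n^r)$ columns.

### 4.2 General position

Let $\mathcal N_l$ be the set of $n\times k_l$ matrices with entries in $n^{-1}\mathbb Z\cap[-\rho^N,\rho^N]$ and with each row supported on at most $q_1/\Delta$ groups. For $l>m$, a group of $\mathbb R^{k_l}$ has at most $n/q_m^2$ coordinates. Counting supports and values gives
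$$\log|\mathcal N_l|=O\Big(\frac{n^2\log\Delta}{\Delta q_m}\Big)\qquad(l>m). \tag{7}$$

The next lemma gives a dichotomy for every sparse $B$. Either the columns of $G_m$ and $B$ nearly span those of $G_{m+1}$, or $G_m$ has nearly full rank modulo the columns of $B$. Put $\eta=\Delta^{-1/4}$.

**Lemma 4.2.** There is a constant $\Gamma\ge1$ such that, for large $\Delta$, some realization of the $T_l$ has $\|G_l\|_{\rm op}\le\Gamma$ for all $l$ and the following property. Let $m<N$, let $B=[B_{m+1}|\cdots|B_N]$ with $B_l\in\mathcal N_l$, and let $\mu,\Lambda\in\{1,\dots,n\}$. Put
$$M=I+\Lambda BB^\top,\qquad\epsilon=k_{m+1}^{-1}\operatorname{tr}\big\{G_{m+1}^\top(M+\mu G_mG_m^\top)^{-1}G_{m+1}\big\}.$$
If $\epsilon\ge\eta$, then
$$\det(I+\mu G_m^\top M^{-1}G_m)\ge(1+\mu\epsilon/4)^{(1-2\eta)k_m}. \tag{8}$$

*Proof.* By Bandeira and van Handel (2016, Theorem 3.1), a matrix with independent centered Gaussian entries and sides at most $n$ has expected operator norm $O(\sigma+\sigma_*\sqrt{\log n})$. Here $\sigma^2$ is the largest row or column sum of variances, and $\sigma_*^2$ is the largest variance. For $T_l$ we have $\sigma=1$ and $\sigma_*^2\le1/q_l$. So the norm bounds hold with probability at least $1/2$ for a suitable $\Gamma$.

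Fix $m,B,\mu,\Lambda$. Condition on $T_{m+1},\dots,T_{N-1}$, with $\|G_{m+1}\|_{\rm op}\le\Gamma$. Reveal the columns $g_1,\dots,g_{k_m}$ of $T_m$ in turn, and put
$$D_a=G_{m+1}^\top\Big(M+\mu\sum_{b<a}G_{m+1}g_bg_b^\top G_{m+1}^\top\Big)^{-1}G_{m+1}.$$
These matrices decrease with $a$ and are bounded by $\Gamma^2I$. By the matrix determinant lemma, the left side of (8) equals $\prod_a(1+\mu g_a^\top D_ag_a)$.

The conditional mean $\bar D_a$ of $g_a^\top D_ag_a$ is the average of the diagonal of $D_a$ over the support of $g_a$. Call $a$ *exceptional* if $\bar D_a\ge\eta/2$ and $g_a^\top D_ag_a<\bar D_a/2$. For independent standard normal $Z_i$ and $b_i\ge0$, Laurent and Massart (2000, Lemma 1) give
$$\mathsf P\Big(\sum_i b_iZ_i^2<\frac12\sum_i b_i\Big)\le\exp\Big(-\frac{\sum_i b_i}{16\max_i b_i}\Big).$$
So $a$ is exceptional with conditional probability at most $\exp\{-\eta k_{m+1}/(32\Gamma^2q_m)\}$. The probability of at least $\eta k_m$ exceptional columns is therefore at most
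$$2^{k_m}\exp\Big(-\frac{k_mk_{m+1}}{32\,\Gamma^2\sqrt\Delta\,q_m}\Big).$$
By (7) and $n\ge q_m^2$, this remains $o(1)$ after summing over all $m,B,\mu,\Lambda$. Fix a realization that satisfies the norm bounds and always has fewer than $\eta k_m$ exceptional columns.

For each point of the plane, let $f$ be the average of the diagonal of $D_{k_m+1}$ over its group. Then $0\le f\le\Gamma^2$, and $f$ has mean $\epsilon$. The lines through a uniform point in different directions are pairwise independent. By Bessel's inequality, the averages of $f$ over our $\Delta q_m$ lines have mean square deviation at most $\Gamma^4/\Delta$ from $\epsilon$.

If $\epsilon\ge\eta$, the fraction of lines with average below $\epsilon/2$ is thus at most $4\Gamma^4/(\Delta\eta^2)\le\eta$. A column on any other line has $\bar D_a\ge\epsilon/2$. Unless it is exceptional, it has $g_a^\top D_ag_a\ge\epsilon/4$. This proves (8). ∎

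Fix such a realization for each large $\Delta$. We write $B_{\ge j}=[B_j|\cdots|B_N]$, and use similar notation for other ranges of blocks and for vectors.

**Lemma 4.3.** Fix $j$. Along a sequence $\Delta\to\infty$, let $B_j=G_j$ and $B_l\in\mathcal N_l$ for $l>j$. There are a subsequence and an index $m\ge j$ with the following property. For every $\delta\in(0,1)$ there is an $\omega>0$ such that, for every $\zeta>0$ and all large $\Delta$ in the subsequence,
$$|x^\top B_{\ge j}|\ge\omega|x|,\qquad|x^\top B_{>m}|\le\zeta|x|$$
on a subspace of $\mathbb R^n$ of dimension at least $k_m-2\delta n$.

*Proof.* For integers $K\ge1$, put
$$d_l(K)=\min_{\|C\|_{\rm op}\le K}n^{-1/2}\|G_l-B_{\ge j}C\|_F\in[0,\Gamma].$$
Pass to a subsequence on which all these numbers converge, and let $d_l=\inf_K\lim_\Delta d_l(K)$. Then $d_j=0$. Let $m$ be the largest index with $d_m=0$.

We claim that there is a $\mu$, depending on $\delta$, such that for every fixed integer $\Lambda\ge1$ and all large $\Delta$,
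$$\mu|x^\top G_m|^2\ge|x|^2+\Lambda|x^\top B_{>m}|^2 \tag{9}$$
on a subspace of dimension at least $k_m-\delta n$. For $m=N$, take $\mu=1$.

Let $m<N$. Fix integers $\mu,\Lambda$ and use the notation of Lemma 4.2 with $B=B_{>m}$. Put $F=[\sqrt\Lambda B_{>m}\,|\,\sqrt\mu\,G_m]$. Then
$$G_{m+1}=F\cdot F^\top(I+FF^\top)^{-1}G_{m+1}+(I+FF^\top)^{-1}G_{m+1}.$$
The coefficient of $F$ has operator norm at most $\Gamma$, and the last term has Frobenius norm at most $\sqrt{n\epsilon}$. Substituting the approximation of $G_m$ by $B_{\ge j}C$ gives
$$d_{m+1}(K')\le\sqrt\epsilon+\Gamma\sqrt\mu\,d_m(K)\qquad\text{for }K'\ge\Gamma(\sqrt\Lambda+K\sqrt\mu).$$
Let $\Delta\to\infty$ and then $K\to\infty$. It follows that $\epsilon\ge d_{m+1}^2/2>0$ for large $\Delta$, so (8) applies.

Choose $\mu$, independently of $\Lambda$, so that
$$2(1+\mu\Gamma^2)^{1-\delta}<1+\mu d_{m+1}^2/8 .$$
The eigenvalues of $G_m^\top M^{-1}G_m$ are at most $\Gamma^2$. If more than $\delta k_m$ of them were below $1/\mu$, the determinant in (8) would be at most $\{2(1+\mu\Gamma^2)^{1-\delta}\}^{k_m}$. This contradicts (8) for large $\Delta$. So $M^{-1/2}G_mG_m^\top M^{-1/2}$ has at least $k_m-\delta n$ eigenvalues of size at least $1/\mu$. The image of the corresponding spectral subspace under $M^{-1/2}$ satisfies (9). This proves the claim.

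With $\Lambda\ge\mu\Gamma^2/\zeta^2$, inequality (9) gives the required bound on $x^\top B_{>m}$. It also gives $|x^\top G_m|\ge|x|/\sqrt\mu$.

Since $d_m=0$, there is a $K$, independent of $\zeta$, such that for large $\Delta$,
$$G_m=B_{\ge j}C+E,\qquad\|C\|_{\rm op}\le K,\qquad\|E\|_F^2\le\delta n/(4\mu).$$
At most $\delta n$ singular values of $E$ exceed $1/(2\sqrt\mu)$. Restrict $x$ to be orthogonal to their left singular vectors. The first bound then holds with $\omega=1/(2K\sqrt\mu)$. ∎

### 4.3 Counting components

*Proof of Theorem 4.1.* The first $j$ blocks of $Y$ have rank at most $k_j$. The support of the rows of $G_l$ gives $\nu(G_l)\le\Gamma\Delta^{N/2}$. Dropping the later blocks therefore shows, for $j<N$ and large $\Delta$, that
$$0<\operatorname{opt}_{k_j}=O\big(n^{1/\alpha}\Delta^{N/2}\rho^{-j-1}\big). \tag{10}$$
Positivity holds because $\operatorname{rank}Y=n>k_j+1$.

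The size $np$ is bounded by a fixed power of $\Delta$, and $k_1\ge\lambda^{-N}n$. So it suffices to refute the assumption that, for infinitely many $\Delta$, some basis satisfies
$$\operatorname{err}(V_{\lfloor ck_j\rfloor})\le\sqrt\Delta\,\operatorname{opt}_{k_j}\quad\text{for all }j<N .$$

*Step 1: removing the embedding.* Take fits attaining these errors. On each group, apply Lemma 4.1 to the fewer than $Nn$ rows of their residual matrices. Apply the resulting left inverses to the fits, and multiply block $l$ by $\rho^l$. This gives matrices $B^{(j)}=[B^{(j)}_1|\cdots|B^{(j)}_N]$.

The same linear map is used for every $j$, and the constant terms add at most $N$ dimensions. Hence
$$\dim\sum_{i\le j}\operatorname{row}B^{(i)}\le ck_j+N. \tag{11}$$
By (10) and Lemma 4.1, for large $\Delta$,
$$\nu(B^{(j)}_l-G_l)=O\big(\Delta^{3/4+N/2}\rho^{l-j-1}\big)\le\rho^{l-j}/\Delta. \tag{12}$$

*Step 2: rounding to sparse matrices.* For $l\le j$, put $\tilde B^{(j)}_l=G_l$. By (12) and Markov's inequality, all but $o(n)$ rows of $B_l^{(j)}-\tilde B_l^{(j)}$ have Euclidean norm $o(1)$.

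For $l>j$, (12) gives $\nu(B^{(j)}_l)\le\rho^N/\Delta$. So all but $n/\Delta$ rows $z$ have $\nu(z)\le\rho^N$. Replace the other rows by zero. In each remaining row, keep the $q_1/\Delta$ groups of largest Euclidean norm. The discarded part has Euclidean norm at most
$$(q_1/\Delta)^{-\beta}\nu(z)\le1/\Delta .$$
This is the step that needs $\alpha<2$. Rounding the entries towards zero to multiples of $1/n$ gives $\tilde B^{(j)}_l\in\mathcal N_l$.

Thus all but $o(n)$ rows of $B^{(j)}-\tilde B^{(j)}$ have norm $o(1)$. For each fixed $\zeta>0$, this difference has only $o(n)$ singular values above $\zeta$.

*Step 3: locating the row spaces.* Apply Lemma 4.3 to each $\tilde B^{(j)}$, along a common subsequence. This gives indices $m(j)\ge j$, and we put $m(N)=N$. Take $j_1,\dots,j_t$ from Lemma 2.1. The intervals $I_s=\{j_s,\dots,m(j_s)\}$ are disjoint and increasing.

Fix a small $\delta$, a common $\omega\le1$, and $\zeta\le\omega/4$. For large $\Delta$, Step 2 and Lemma 4.3 give, for each $s$, a space of vectors $x$ of dimension at least $k_{m(j_s)}-3\delta n$ on which $z=x^\top B^{(j_s)}$ satisfies
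$$|z_{<j_s}|\le(N\Gamma+1)|x|,\qquad|z_{I_s}|\ge\omega|x|/2,\qquad|z_{>m(j_s)}|\le2\zeta|x| .$$
These vectors $z$ form a subspace $Z_s\subset\operatorname{row}B^{(j_s)}$ of the same dimension.

*Step 4: the sum of the $Z_s$ is direct.* Suppose that $\sum_sz^{(s)}=0$ with $z^{(s)}\in Z_s$. Put $b_s=|z^{(s)}_{I_s}|$ and $R=8N(N\Gamma+1)/\omega$. Restricting the equation to the blocks in $I_s$ gives
$$b_s\le\frac{4\zeta}\omega\sum_{i<s}b_i+\frac R{4N}\sum_{i>s}b_i .$$
Choose $s$ to maximize $R^sb_s$. Then $b_i\le R^{s-i}b_s$ for all $i$, so
$$b_s\le\Big(\frac{4N\zeta R^N}\omega+\frac14\Big)b_s .$$
The numbers $\omega$ and $R$ do not depend on $\zeta$. For small $\zeta$ the inequality forces all $b_i$ to vanish, and hence all $z^{(i)}$.

Together with (11), this gives
$$\sum_{s\le t}k_{m(j_s)}-3N\delta n\le ck_{j_t}+N .$$
Divide by $n$ and let $\Delta\to\infty$. For small $\delta$ this contradicts (2). ∎

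## 5 Summary

Quantiles and expectiles share the lack of nested optimal subspaces, but the cost of repairing it differs. For expectiles, and for every finite exponent at least 2, an arbitrarily small proportion of extra components gives a loss that is bounded in the size of the data, for all large ranks. For expectiles these extra components reduce the dependence on the level from $\sqrt\kappa$ to $\sqrt{\log\kappa}$. For quantiles, and for every exponent in $[1,2)$, the worst-case loss is polynomial in the size of the data until four times as many components are allowed. For every exponent, four is the smallest factor that gives a bounded loss uniformly in the level.

These are worst-case statements about reconstruction error. They do not address the cost of computing a single optimal fit. For expectiles, a factor $\sqrt{\log\log\kappa}$ separates our bounds when $1<c<(1+\sqrt5)/2$, and the power of $\log\kappa$ remains open for larger $c<4$.
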